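# Discrete Extremes by Telescoping

Claude

*Autonomous unpublished manuscript*

*This note gives a short proof of the theorem of Hitz, Davis and Samorodnitsky that justifies the generalized Zipf distribution as a model for large values of heavy-tailed count data. The proof rests on one Riemann sum and one telescoping series. It yields at once the domain of attraction and the approximations by the generalized Zipf, discrete generalized Pareto and generalized Pareto distributions. A second telescoping series treats the case of shape parameter zero.*

## 1 Introduction

Probabilities of rare events are often estimated by fitting a parametric family to the exceedances of a high threshold. The usual family is the generalized Pareto distribution (GPD). For $\sigma>0$ and $\xi\ge 0$, its survival function and density on $[0,\infty)$ are
$$
\bar F_{\rm GPD}(x;\sigma,\xi)=\Big(1+\xi\frac x\sigma\Big)^{-1/\xi},\qquad
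f_{\rm GPD}(x;\sigma,\xi)=\frac1\sigma\Big(1+\xi\frac x\sigma\Big)^{-1/\xi-1},
$$
read as limits when $\xi=0$. A non-negative random variable $Y$ with unbounded support lies in the maximum domain of attraction $\text{MDA}_\xi$ if, for some $a_t>0$,
$$
\lim_{t\to\infty}P(Y\ge t+a_tx\mid Y\ge t)=\bar F_{\rm GPD}(x;1,\xi),\qquad x\ge0 \tag{1}
$$
(Balkema and de Haan [1974], Pickands [1975]).

Now let $X$ take values in $\mathbb N_0=\{0,1,\ldots\}$, with unbounded support and probability mass function $p_X$. Hitz et al. [2017, 2024] model its exceedances by the discrete generalized Pareto distribution (D-GPD) or the generalized Zipf distribution (GZD), which give $k\in\mathbb N_0$ the masses
$$
p_{\text{D-GPD}}(k;\sigma,\xi)=\int_k^{k+1}f_{\rm GPD}(x;\sigma,\xi)\,dx,\qquad
p_{\rm GZD}(k;\sigma,\xi)=\frac{f_{\rm GPD}(k;\sigma,\xi)}{\sum_{i\ge0}f_{\rm GPD}(i;\sigma,\xi)}.
$$
In their notation, $X\in\text{D-MDA}_\xi$ means that some $Y\in\text{MDA}_\xi$ satisfies $P(Y\ge n)=P(X\ge n)$ for all $n\in\mathbb N_0$. The condition $p_X\in\text{D-MDA}_\gamma$ means that $p_X(n)=c\,\bar F_Y(n)$ for all large $n$, where $c>0$ and $\bar F_Y$, called an extension of $p_X$, is the survival function of some $Y\in\text{MDA}_\gamma$.

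Their main result, Theorem 2.3, assumes that $p_X\in\text{D-MDA}_{\xi/(1+\xi)}$ with $\xi>0$. (Numbering and comparisons refer throughout to the 2017 version.) It concludes that $X\in\text{MDA}_\xi$ and that the GZD approximates the exceedances of $u$ with vanishing relative error, up to any fixed multiple of $u$. The two conclusions are proved separately. The first uses a result of Shimura [2012] on discretization, Potter's bounds and dominated convergence. The second uses the uniform convergence theorem, an estimate of the Hurwitz zeta function and Potter's bounds again.

One can shorten that proof by quoting Karamata's theorem on tail integrals (Karamata [1930]; see Bingham et al. [1989], and Bojanić and Seneta [1973] for sequences), but the difficulty then sits in the quotation. The estimate (6) below is a case of that classical theorem, and we prove it from the definition of regular variation.

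The closest argument known to us is the proof of Karamata's theorem in de Haan and Ferreira [2006, Theorem B.1.5]. It too evaluates a bounded block by uniform convergence, after showing that the tail integral converges and that it is regularly varying. For the present purpose one would then still have to pass from integrals to sums. We replace these three steps by a single telescoping sum. The devices themselves are old: dyadic blocks come from Cauchy's condensation test, and summing equivalent increments is the Stolz–Cesàro argument.

In Section 2, we prove the main theorem for the three approximating families together (Theorem 2.1). We then treat its counterpart for $\xi=0$ (Theorem 2.2), correcting one boundary value in the original statement.

## 2 Theoretical Results

We write $A\sim B$ when $A/B\to1$. The variable $t$ is real, while $n$ and $u$ are integers. Recall that, for $\gamma>0$, $Y\in\text{MDA}_\gamma$ if and only if $\bar F_Y(tx)/\bar F_Y(t)\to x^{-1/\gamma}$ as $t\to\infty$ for every $x\ge1$ (Gnedenko [1943]; see Resnick [1987]). This restatement of the hypothesis is also where the original proof starts, and it is the only result on extremes or regular variation that we use when $\xi>0$.

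**Theorem 2.1** (Hitz et al. [2017])**.** *Let $\xi>0$ and $p_X\in\text{D-MDA}_{\xi/(1+\xi)}$. Then $X\in\text{MDA}_\xi$. Moreover, whenever $k_u\in\mathbb N_0$ and $\sup_u k_u/u<\infty$,*
$$
\lim_{u\to\infty}\frac{P(X=u+k_u\mid X\ge u)}{q(k_u;\xi u,\xi)}=1 \tag{2}
$$
*for $q=p_{\rm GZD}$, and also for $q=p_{\text{D-GPD}}$ and $q=f_{\rm GPD}$.*

*Proof.* Put $s=1+1/\xi$, and let $g$ be any positive non-increasing function on $[1,\infty)$ such that
$$
\lim_{t\to\infty}g(tx)/g(t)=x^{-s},\qquad x\ge1. \tag{3}
$$
The convergence is uniform on each interval $[1,K]$, by Pólya's familiar argument: cut $[1,K]$ into finitely many intervals on which $x^{-s}$ varies by at most $\epsilon$. On each of them, monotonicity bounds the error by $\epsilon$ plus the larger of the errors at the two endpoints.

Let $W(t)=\xi t\,g(t)$. By (3) and its uniformity on $[1,2]$,
$$
\begin{aligned}
\frac1{t\,g(t)}\sum_{t\le n<2t}g(n)&=\frac1t\sum_{t\le n<2t}\Big(\frac nt\Big)^{-s}+o(1)\ \longrightarrow\ \int_1^2x^{-s}dx=\xi\,(1-2^{-1/\xi}),\\
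\frac{W(t)-W(2t)}{t\,g(t)}&=\xi\Big\{1-\frac{2g(2t)}{g(t)}\Big\}\ \longrightarrow\ \xi\,(1-2^{-1/\xi}).
\end{aligned} \tag{4}
$$
The two limits are equal and positive. Hence, given $\epsilon\in(0,1)$, all large $t$ satisfy
$$
(1-\epsilon)\{W(t)-W(2t)\}\le\sum_{t\le n<2t}g(n)\le(1+\epsilon)\{W(t)-W(2t)\}. \tag{5}
$$
Add these inequalities at $t,2t,4t,\ldots$. The differences telescope to $W(t)$, because the sequence $W(2^jt)$ has successive ratios tending to $2^{-1/\xi}<1$ and so tends to $0$. Therefore
$$
\sum_{n\ge t}g(n)\sim\xi t\,g(t). \tag{6}
$$
Since $1+k_u/u$ stays in some interval $[1,K]$, on which (3) is uniform with limit at least $K^{-s}$, it follows that
$$
\frac{g(u+k_u)}{\sum_{n\ge u}g(n)}\sim\frac1{\xi u}\Big(1+\frac{k_u}u\Big)^{-s}=f_{\rm GPD}(k_u;\xi u,\xi). \tag{7}
$$

By hypothesis we may take $g=c\,\bar F_Y$, which equals $p_X$ at large integers. Then (6) reads $P(X\ge t)\sim\xi t\,g(t)$, so that
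$$
P(X\ge t+\xi tx\mid X\ge t)\to(1+\xi x)^{1-s}=(1+\xi x)^{-1/\xi},\qquad x\ge0,
$$
and $X\in\text{MDA}_\xi$ by (1). For this $g$, the left side of (7) is $P(X=u+k_u\mid X\ge u)$ when $u$ is large. For $g(t)=t^{-s}$ it is $p_{\rm GZD}(k_u;\xi u,\xi)$, and for $g(t)=\int_t^{t+1}y^{-s}dy\sim t^{-s}$ it is $p_{\text{D-GPD}}(k_u;\xi u,\xi)$. The right side of (7) is the same for all three choices, which proves (2). ∎

The reason no bound of Potter type is needed can be seen in (5). If every term of the tail is compared with $g(t)$, the relative error may grow with each doubling of the argument, and this growth has to be controlled. In (5) each block is compared with $W$ at its own endpoints, so one $\epsilon$ serves for all blocks. The normalizing constant of the GZD needs no separate estimate either, being the case $g(t)=t^{-s}$ of (6).

We turn to $\xi=0$, where the hypothesis is phrased through the von Mises representation. A variable $Y$ with unbounded support belongs to $\text{MDA}_0$ if and only if
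$$
\bar F_Y(t)\sim C\exp\Big\{-\int_0^t\frac{dy}{a(y)}\Big\} \tag{8}
$$
for some $C>0$ and some positive differentiable function $a$ with $a'(t)\to0$, known as an auxiliary function (see Resnick [1987, Section 1.1]). The next result is Theorem 2.5 of Hitz et al. [2017], whose proof distinguishes $\sigma=0$, $0<\sigma<\infty$ and $\sigma=\infty$. Telescoping in unit steps covers the three cases together.

**Theorem 2.2.** *Let $p_X\in\text{D-MDA}_0$ have an extension with an auxiliary function satisfying $a(t)\to\sigma\in[0,\infty]$, and put $\rho=e^{-1/\sigma}\in[0,1]$. Then, with $0^0=1$,*
$$
\lim_{u\to\infty}P(X=u+k\mid X\ge u)=(1-\rho)\rho^k,\qquad k\in\mathbb N_0. \tag{9}
$$
*If $\sigma<\infty$, then also $X\in\text{D-MDA}_0$.*

*Proof.* We have $p_X(n)\sim h(n)$, where $h$ is a constant multiple of the right side of (8). Hence $p_X(n+1)/p_X(n)\to\rho$, that is,
$$
p_X(n)-p_X(n+1)=\{1-\rho+o(1)\}\,p_X(n).
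$$
Summing over $n\ge u$ gives $p_X(u)/P(X\ge u)\to1-\rho$. Multiplying by $p_X(u+k)/p_X(u)\to\rho^k$ gives (9).

If $\sigma<\infty$, then $\rho<1$ and $P(X\ge n)\sim h(n)/(1-\rho)$. As $h$ is continuous and strictly decreasing, each $t\in[n,n+1]$ determines a $\theta\in[0,1]$ with $h(t)=\theta h(n)+(1-\theta)h(n+1)$. Set
$$
G(t)=\theta P(X\ge n)+(1-\theta)P(X\ge n+1).
$$
Then $G$ is a continuous survival function with $G(n)=P(X\ge n)$ for all $n\in\mathbb N_0$, and $G(t)\sim h(t)/(1-\rho)$. Thus $G$ has the form (8), and $X\in\text{D-MDA}_0$. ∎

Formula (9) agrees with the original statement except when $\sigma=0$ and $k=0$, where the limit is given there as $0$ and should be $1$. We conclude with an example that illustrates this point and the role of the restriction on $k_u$ in Theorem 2.1.

**Example 2.3.** The Poisson distribution with rate $\lambda$ has $\sigma=0$ (Hitz et al. [2017, Example 2.6]). Since $p_X(n+1)/p_X(n)=\lambda/(n+1)$, we have $P(X\ge u+1)\le\lambda P(X\ge u)/(u+1)$. So $P(X=u\mid X\ge u)\to1$, in agreement with (9).

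Next let $p_X(n)$ be proportional to $n^{-s}\log n$ for $n\ge2$, with $s=1+1/\xi$ and $\xi>0$. The function $t^{-s}\log t$ is eventually decreasing and satisfies (3), so Theorem 2.1 applies. By (6), the ratio in (2) with $q=p_{\rm GZD}$ is asymptotic to $\log(u+k_u)/\log u$ for every sequence $k_u$. It tends to $2$ when $k_u=u^2$, so the restriction on $k_u$ cannot be omitted.

## References

A. A. Balkema and L. de Haan. Residual life time at great age. *Annals of Probability*, 2:792–804, 1974.

N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1989.

R. Bojanić and E. Seneta. A unified theory of regularly varying sequences. *Mathematische Zeitschrift*, 134:91–106, 1973.

L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, 2006.

B. Gnedenko. Sur la distribution limite du terme maximum d'une série aléatoire. *Annals of Mathematics*, 44:423–453, 1943.

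A. Hitz, R. Davis, and G. Samorodnitsky. Discrete extremes. arXiv:1707.05033, 2017.

A. Hitz, R. Davis, and G. Samorodnitsky. Discrete extremes. *Journal of Data Science*, 2024. doi:10.6339/24-JDS1120.

J. Karamata. Sur un mode de croissance régulière des fonctions. *Mathematica (Cluj)*, 4:38–53, 1930.

J. Pickands. Statistical inference using extreme order statistics. *Annals of Statistics*, 3:119–131, 1975.

S. I. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.

T. Shimura. Discretization of distributions in the maximum domain of attraction. *Extremes*, 15:299–317, 2012.
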